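# Linear Work at Any Diameter: Parallel Shortest Paths in Sublinear Time on Undirected Graphs with Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the single-source shortest-path (SSSP) problem on arbitrary undirected graphs with $n$ nodes, $m$ edges, and independent edge weights uniform in $[0,1]$. We give an exact randomized CRCW PRAM algorithm with $O(n+m)$ expected work and $n/2^{\Omega(\sqrt{\log n})}$ expected time. Neither bound depends on the diameter, the degrees, or the height of the shortest-path tree. This answers, for undirected graphs, Meyer's question for a work-efficient algorithm whose sublinear running time is independent of the diameter. If $m\ge n\log^C n$ for a suitable constant $C$, the time drops to $n^{1/2+o(1)}$. For directed graphs with such weights we obtain linear work and $\tilde O(m^{9/10})$ time, provided that the distances from the same source under one independent draw of the weights are known.

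## 1 Introduction

An instance of SSSP consists of a simple graph $G=(V,E)$, a source node $s$, and nonnegative edge weights $c$. We write $\mathrm{dist}(u,v)$ for the least weight of a path from $u$ to $v$, and the task is to find $\mathrm{dist}(v):=\mathrm{dist}(s,v)$ for all $v$. Throughout, *random weights* are independent and uniform in $[0,1]$, while the graph itself may be chosen by an adversary. In this setting SSSP takes linear expected time sequentially [10, 12, 22]. We ask for a parallel algorithm that does no more work than that and runs in sublinear time on every graph.

Our machine is a randomized CRCW PRAM. Operations on words of $O(\log n)$ bits and arithmetic on weights, including rounding, have unit cost. So does drawing a random weight. Time and work bounds are expectations, and $\tilde O$ hides polylogarithmic factors.

### 1.1 Previous Work.

Parallel versions of Dijkstra's algorithm need $O(n\log n)$ time with $O(n\log n+m)$ work [7], or $O(n)$ time with $O(m\log n)$ work [5].

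For random weights, $\Delta$-stepping [24] achieves linear work when the degrees and the largest distance $\mathcal L$ are moderate. Meyer [23] reduced the influence of the degrees. His algorithm takes $T=O(\log^2 n\cdot\min_i\{2^i\mathbf E[\mathcal L]+|V_i|\})$ time and $O(n+m+T)$ work, where $V_i$ contains the nodes of in-degree at least $2^i$. These algorithms sweep through the distance range in steps of at most constant width. On a long narrow mesh they therefore need $\Omega(n)$ phases. The conclusion of [23] asks for any work-efficient algorithm with a sublinear running time independent of the diameter.

Later research obtained sublinear time by allowing extra factors in the work. Building on Fineman's reachability algorithm [9], Rozhoň et al. [26] and Cao and Fineman [6] solve SSSP for polynomially bounded integer weights with $\tilde O(m)$ work and $n^{1/2+o(1)}$ time. Better time bounds are known for non-sparse graphs [1, 15]. Trade-offs for real weights appear in [13, 17, 27], and radius stepping [3] uses $O(m\log n)$ work after a superlinear preprocessing. We know of no previous algorithm that combines $O(n+m)$ work with $o(n)$ time on all undirected graphs with random weights.

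### 1.2 New Results.

Our main result (Theorem 3) is such an algorithm. It solves SSSP on every undirected graph with random weights in $O(n+m)$ work and $n/2^{\Omega(\sqrt{\log n})}$ time. For $m\ge n\log^Cn$, the time is $n^{1/2+o(1)}$. The difficult case is that of sparse graphs, where there is no room to discard edges before calling a more expensive algorithm. It requires two new tools.

The first tool works for directed graphs as well. It turns distance estimates of additive error $\beta$, independent of the actual weights, into exact distances in $\tilde O(m^{4/5}\beta^{1/5})$ time (Theorem 1). The work is $O(m)$ plus the time bound. The estimates yield a potential under which all distances are small. Since the weights are random, few arcs outside a known forest have small reduced weight, and a bucket algorithm can cross whole subtrees in one phase. Suitable estimates can be taken from an independent draw of the weights. Hence, once one draw on a directed graph has been solved, each further draw with the same source costs linear work and $\tilde O(m^{9/10})$ time (Theorem 2).

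The second tool computes estimates of error $m/2^{\Omega(\sqrt{\log m})}$ on undirected graphs in linear work. It covers the graph by neighborhoods of nearly shortest paths, at about $\sqrt{\log m}$ scales. We cannot afford a pass over the graph per scale. Instead, a search continues only where earlier searches have paid for themselves by covering something new.

Several ingredients are borrowed. Potentials were used for parallel SSSP in [19], and our way of gluing truncated searches resembles the smoothing in [26]. Describing a path by its non-tree arcs is due to Eppstein [8]. Lemma 1 is an isolation argument in the style of [2]. Speculating on later parts of a computation and correcting afterwards appears in [20]. Charging additive error to the volume around a path is standard for emulators [4].

Section 2 collects two basic facts. Section 3 turns estimates into exact distances, and Section 4 computes the estimates and proves the main theorem. Section 5 states what remains open.

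## 2 Preliminaries

An undirected edge is viewed as two opposite *arcs* of equal weight. We use prefix sums, Euler tours, and the usual tree computations [16], as well as spanning forests [14] and grouping by keys [11]. Each takes linear work and polylogarithmic time. Except in Section 4.4, all nodes are assumed to be reachable from $s$, and $m$ exceeds a large constant. Let $\lambda=\lceil\log_2m\rceil$.

### 2.1 Potentials.

For $\pi:V\to\mathbb R$, the *reduced weight* of an arc is $c_\pi(u,v)=c(u,v)+\pi(u)-\pi(v)$. The potential $\pi$ is *feasible* if no reduced weight is negative. An arc is *tight* if its reduced weight is zero. If $\pi(s)=0$, then the distances under $c_\pi$ are $\mathrm{dist}(v)-\pi(v)$.

**Lemma 1** *Let a potential $\pi$ and an arc set $F$ be functions of the random weights. Suppose that for each edge $e$ there is a $\pi_e$, not depending on $c(e)$, such that $\pi=\pi_e$ whenever $F$ contains no arc of $e$. Then for each arc $a$ and each $\delta>0$,*
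$$\mathbf P[\text{all arcs of }F\text{ are tight},\ a\notin F,\ 0\le c_\pi(a)<\delta]\le2\delta .$$

**Proof:** Let $a$ belong to $e$. If no arc of $e$ is in $F$, the event confines $c(e)$ to an interval of length $\delta$ determined by the other weights. Otherwise the opposite arc is tight, so $c_\pi(a)=2c(e)$ and $c(e)<\delta/2$. $\square$

### 2.2 Sequential Bucket Search.

We need a variant of the searches in [10, 12, 22] that can be stopped early. Call an edge *light* if $c(e)<1/\lambda$. The *volume* $\mathrm{vol}(v)$ is the number of edges at $v$, plus $\lambda$ if one of them is light. For random weights, the total volume $M$ has expectation at most $4m$. By a Chernoff bound, $M\le6m$ with probability $1-O(1/m)$.

**Lemma 2** *Consider weights $c'$ with $c\le c'\le2$, and sources with initial labels in $[0,2]$. A sequential search can scan the nodes with their final labels, in nondecreasing order of $\lfloor\lambda\cdot\text{label}\rfloor$. At any moment, its running time is linear in $\lambda$, the number of sources, and the volume scanned so far.*

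**Proof:** Store relaxation requests in $O(\lambda)$ cyclic buckets of width $1/\lambda$. A bit vector and a lookup table give the next nonempty bucket in constant time. When a bucket becomes current, its nodes without light edges have final labels, and they are scanned first. The other nodes are scanned by Dijkstra's rule from a Fibonacci heap. Only light edges produce requests for the current bucket. Insertions and decreases take constant amortized time, and each deletion is paid for by the term $\lambda$ in the volume. $\square$

Concurrent searches keep their labels in private, lazily initialized arrays.

## 3 From Estimates to Exact Distances

In this section $G$ may be directed or undirected.

### 3.1 Buckets over a Forest.

**Lemma 3** *Suppose we are given nonnegative arc weights, initial labels $h_0(v)\in[0,\infty]$, numbers $\delta,\Lambda>0$, and a forest $F$ of zero-weight arcs directed away from its roots. Call an arc outside $F$* short *if its weight is below $\delta$, and let there be $k$ short arcs. Put $h(v)=\min_u\{h_0(u)+\mathrm{dist}(u,v)\}$. All values $h(v)\le\Lambda$, each with a minimizing $u$, can be found in $\tau=\tilde O(1+k+\Lambda/\delta)$ time and $O(m+\tau)$ work.*

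**Proof:** We build an auxiliary graph. Every node counts as its own ancestor and descendant in $F$.

First we shortcut the forest (compare [28]). Choose $r$ such that at most $n/\lambda$ nodes have depth $r$ modulo $\lambda$, and mark these nodes. Each node $v$ gets two copies and an arc $v^{\rm in}\to v^{\rm out}$. If $v$ is unmarked, then $v^{\rm in}$ also points to the in-copies of the children of $v$. Build a balanced binary tree, directed downwards, whose leaves are the out-copies in preorder. If $v$ is marked, then $v^{\rm in}$ points to the $O(\log n)$ tree nodes that make up the interval of descendants of $v$. All these arcs have weight zero, and $v^{\rm in}$ reaches $u^{\rm out}$ along them exactly if $v$ is an ancestor of $u$. The structure has size $O(m)$. Its nodes can be put into layers $1,\dots,O(\lambda)$ so that every arc leads to a higher layer.

Next, let $U(v)$ be the set of tails of short arcs among the descendants of $v$. The distinct nonempty sets $U(v)$ form a laminar family of at most $2k$ members, found by prefix sums over the preorder. They are the nodes of layer 0. Each has zero-weight arcs to its maximal proper subsets in the family. For a tail $u$, the node $U(v)$ reaches $U(u)$ exactly if $v$ is an ancestor of $u$.

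Finally, each arc $(u,v)\notin F$ gives arcs of the same weight into $v^{\rm in}$ and into $U(v)$, if the latter is nonempty. They start at $U(u)$ if $(u,v)$ is short, and at $u^{\rm out}$ otherwise. The label $h_0(v)$ is offered to $v^{\rm in}$ and $U(v)$. By the two ancestor properties, the final label of $u^{\rm out}$ is $h(u)$. The same holds for $U(u)$ if $u$ is a tail.

Every auxiliary arc of weight below $\delta$ stays within layer 0 or leads to a higher layer. We can therefore process the label ranges $[i\delta,(i+1)\delta)$, $i\le\Lambda/\delta$, in increasing order, and within each range the layers in increasing order. Requests carry their origin and are stored by range and layer, in arrays that are doubled when full. A phase first selects the best request for each unsettled node. In a positive layer these labels are final, and the outgoing arcs are relaxed in parallel. In layer 0 they start a sequential run of Dijkstra's algorithm, restricted to the current range.

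There are $O(\lambda(1+\Lambda/\delta))$ phases, and each auxiliary arc is relaxed at most once. Layer 0 has $O(k)$ nodes and outgoing arcs, so the sequential runs take $\tilde O(k)$ time in total. $\square$

### 3.2 Building the Potential.

Let $1\le\beta\le m$, and let $a(v)$ be estimates of the distances. We may assume $a(s)=0$ and $0\le a(v)\le n$. Set
$$T=m^{4/5}\beta^{1/5},\qquad R=4\sqrt{\beta T},\qquad R'=R-2\beta-1 .$$
Then $R\ge4\beta$ and $R'>0$. The *slab* $S_j$ consists of the nodes with $jR\le a(v)<(j+1)R$. It is *used* if $j\ge1$ and its degrees sum to at most $T$. At most $2m/T+1$ slabs are unused. Let $u_j$ be the number of used slabs before $S_j$.

For $v$ in a used slab $S_j$, let $f_j(v)$ be the least weight of a path to $v$ that starts in an earlier slab and has all its other nodes in $S_j$. Define
$$\pi(v)=u_jR'+\min\{f_j(v),R'\}.$$
In an unused slab $S_j$, put $\pi(v)=u_jR'$. Let $F$ consist of the arcs by which the searches reach the nodes with $f_j(v)\le R'$. This is a forest. With one processor per used slab, Lemma 2 yields $\pi$ and $F$ in $\tilde O(T)$ time and $O(M)$ work.

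**Lemma 4** *If $|a(v)-\mathrm{dist}(v)|\le\beta$ for all $v$, then $\pi$ is feasible, all arcs of $F$ are tight, and $\mathrm{dist}(v)-\pi(v)=O(m\sqrt{\beta/T})$ for all $v$.*

**Proof:** Consider an arc $(u,v)$ with $u\in S_i$ and $v\in S_j$. If $j<i$, then $\pi(v)\le\pi(u)$. If $j=i$, feasibility and tightness follow from the definition of $f_j$.

If $j>i$, then $j=i+1$, because $a(v)\le a(u)+2\beta+1$. If $S_i$ is used, we have
$$jR-\beta-1\le\mathrm{dist}(u)\le iR+\beta+f_i(u),$$
and hence $f_i(u)\ge R'$. So $\pi(u)=u_jR'$, whether or not $S_i$ is used. It follows that $\pi(v)-\pi(u)\le c(u,v)$, with equality for arcs of $F$.

Finally, a node $v\in S_j$ has $\mathrm{dist}(v)\le(j+1)R+\beta$ and $\pi(v)\ge(j-2m/T-1)R'$. Since $j\le n/R$, the difference is $O(m\beta/R+mR/T)=O(m\sqrt{\beta/T})$. $\square$

**Theorem 1** *Let $G$ be a directed or undirected graph with random weights in which $s$ reaches all nodes. Suppose we are given $\beta\in[1,m]$ and estimates that are independent of the weights and, with probability $1-O(1/m)$, all lie within $\beta$ of the distances. Then SSSP can be solved exactly in $\tau=\tilde O(m^{4/5}\beta^{1/5})$ time and $O(m+\tau)$ work.*

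**Proof:** Compute $\pi$ and $F$, and check feasibility and tightness. Apply Lemma 3 to $c_\pi$, with label zero at $s$, with $\delta=T/m$, and with the bound $\Lambda=O(m\sqrt{\beta/T})$ of Lemma 4. If a check fails or a node gets no label, run Dijkstra's algorithm. This happens with probability $O(1/m)$.

We have $\Lambda/\delta=O(T)$. To count the short arcs, fix the estimates. This fixes the slabs and determines which are used. Let $\pi_e$ be the potential obtained from these slabs after deleting $e$. If $F$ contains no arc of $e$, the deletion changes none of the values $\min\{f_j(v),R'\}$, so $\pi=\pi_e$. By Lemma 1, the expected number of short arcs passed to Lemma 3 is $O(\delta m)=O(T)$. $\square$

Changing one weight changes each finite distance by at most 1. By the bounded differences inequality [21], $\mathrm{dist}(v)$ deviates from its mean by more than $y$ with probability at most $2e^{-2y^2/m}$. Thus, with probability $1-O(1/m)$,

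$$\text{the distances under two independent draws differ by at most }4\sqrt{m\ln m}\text{ at every node.}\tag{1}$$

The distances under one draw also identify the reachable nodes. Hence we obtain:

**Theorem 2** *Let $G$ be any directed graph with random weights. Given the distances from $s$ under one independent draw of the weights, SSSP from $s$ can be solved exactly with $O(n+m)$ work in $\tilde O(m^{9/10})$ time.*

## 4 Estimates by Probing

Now let $G$ be undirected. We draw fresh random weights and approximate their distances. By (1), this gives the estimates that Theorem 1 needs. In Sections 4.1–4.3, all weights, distances and volumes refer to the fresh draw, and we assume $M\le6m$.

### 4.1 The Algorithm.

Each node $v$ carries $\mathrm{vol}(v)$ *tokens*. The distance between two tokens is that between their nodes. We arrange the $M$ tokens in a sequence along an Euler tour of a spanning tree, placing at least one token at each visit of a node. Consecutive tokens are then at distance at most 1.

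The algorithm runs in levels $j=1,\dots,J$, with the parameters
$$\eta=\tfrac1{100},\qquad q=2^{\lfloor\kappa\sqrt{\log_2m}\rfloor},\qquad J=\lceil(8/\eta)\ln q\rceil,\qquad t_1=2^{\lceil0.9\log_2m\rceil},\qquad t_{j+1}=t_j/q^3 .$$
The constant $\kappa>0$ is small enough that $t_{J+1}\ge m^{0.8}$. Put $D_j=t_j/q$ and $b_j=D_j/100$. Within a level we omit the index $j$.

A *probe* from a token $p$ looks for a nearly shortest path that passes close to many tokens. It has four steps.

1. Search from $p$ by Lemma 2, collecting the tokens of the scanned nodes until there are $t$ of them. The last node may contribute only some of its tokens, and its edges are not read. Let $A(p)$ be the set of these tokens and $G_p$ the subgraph induced by their nodes. Write $f=\mathrm{dist}(p,\cdot)$, and let $\rho(p)$ be the maximum of $f$ on $G_p$.

2. *Band* $i$ consists of the nodes of $G_p$ with $iD\le f<(i+1)D$. Put $x_0=p$. For each nonempty band $i\ge1$, pick a uniformly random token $x_i$ of $A(p)$ in that band. Let $N_i$ be the set of nodes within distance $2D$ of $x_i$ in $G_p$. Let $w_i$ count the tokens of $A(p)$ that lie both in band $i$ and in $N_i$.

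3. For each $i$, multiply by $1+w_i/t$ the weight of every edge that has both ends in band $i$ and no end in $N_i$. Let $f'$ denote the resulting distances from $p$ in $G_p$. For a node $v$ in band $l$, define
$$\mathrm{score}(v)=\frac{D-2}{t}\sum_{i<l}w_i-\bigl(f'(v)-f(v)\bigr).$$
The *path* $Q$ of the probe is an $f'$-shortest path from $p$ to a node of maximum score.

4. The probe *covers* the tokens of $A(p)$ in every set $N_i$ that $Q$ meets. This always includes $N_0$.

The graph $G_p$ contains a shortest path from $p$ to each of its nodes. So $\rho(p)\le t$. By the scanning order,

$$A(p)\text{ contains every token with }f<\rho(p)-1.\tag{2}$$

**Lemma 5** *A probe takes $O(t)$ sequential time. The weight of any subpath of $Q$ exceeds the distance between its ends by at most $D$. Covered tokens lie within $4D$ of $Q$, and there are at least $t\cdot\max_v\mathrm{score}(v)/(D-2)$ of them.*

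**Proof:** The graph $G_p$ has at most $t$ edges, volume $O(t)$, and at most $q+1$ bands. The search from $x_i$ stays within $O(1)$ bands. Lemma 2 gives the time bound. Any two nodes of a set $N_i$ are within $4D$ of each other, which bounds the distance of covered tokens from $Q$.

Let $v$ be the end of $Q$, in band $l$. Since $\mathrm{score}(v)\ge\mathrm{score}(p)=0$ and $\sum_i w_i\le t$, we have $c(Q)\le f'(v)\le f(v)+D$. The excess of a subpath is at most that of $Q$.

For $1\le i<l$, the path $Q$ has a subpath of weight at least $D-2$ inside band $i$. If $Q$ misses $N_i$, this subpath adds at least $(D-2)w_i/t$ to $f'(v)-f(v)$. Hence $\mathrm{score}(v)$ is at most $(D-2)/t$ times the sum of the $w_i$ for which $Q$ meets $N_i$. All tokens counted in that sum are distinct and covered. $\square$

Figure 1 shows how the probes are scheduled. There $K$ is a sufficiently large constant multiple of $\log m$.

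> **COVER**
>
> **for** $j=1,\dots,J$ **do**
>
> &emsp;Cut the token sequence into *regions* of length between $qt_j$ and $2qt_j$. Make all regions active.
>
> &emsp;**repeat** $q^2$ **times** /\* one round \*/
>
> &emsp;&emsp;**foreach** active region **dopar** run a batch of $K$ probes from independent uniform tokens of the region.
>
> &emsp;&emsp;Order the probes by region. Credit each newly covered token to the first probe that covers it.
>
> &emsp;&emsp;Deactivate each region whose batch was credited with fewer than $\eta^2Kt_j/16$ tokens.

**Figure 1. Pseudo-code for COVER.**

A token that has been covered stays covered, also in later levels. Probes ignore this status, so their outcomes are independent given their starting tokens. For the analysis we imagine that they run one after another in the stated order. We call a token $p$ *promising* at some moment of level $j$ if a probe from $p$ would cover, in expectation, at least $\eta t$ tokens that are still uncovered. During a level, a token can lose this property but cannot regain it.

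### 4.2 Performance of COVER.

**Lemma 6** *The sum of $t$ over all probes is $O(M)$, and* **COVER** *takes $O(M)$ work and $m^{0.9+o(1)}$ time. At the end of a level, the active regions contain $O(M/q)$ tokens. With probability $1-O(1/m)$, at the end of every level less than an $\eta/8$ fraction of each inactive region is promising.*

**Proof:** Each token is credited at most once during the whole algorithm. A batch that keeps its region active earns $\Omega(Kt)$ credits, so these batches cost $O(M)$ in total. Each region has at most one other batch. Those batches cost $O(JMK/q)=o(M)$ in total. A round takes $\tilde O(t_1)$ time, and there are $Jq^2=m^{o(1)}$ rounds.

A region that is still active after $q^2$ rounds has earned $\Omega(q^2t)$ credits, and it has at most $2qt$ tokens. This proves the second claim.

As long as an $\eta/8$ fraction of a region is promising, the credit of its next probe has conditional expectation at least $\eta^2t/8$ and lies in $[0,t]$. By Azuma's inequality, the probability that this condition holds throughout a batch and the region is nevertheless deactivated is $e^{-\Omega(K)}$. A union bound over the batches completes the proof. $\square$

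From now on we assume the event of Lemma 6. A node is *served at level $j$* if it lies within $8D_j$ of the path of a probe of level $j$.

Fix any shortest path $P$ starting at $s$. Let $Z_0$ be the set of all tokens. For $j\ge1$, let $Z_j$ be the set of tokens within distance $b_j$ of some node of $P$ that is not served at any level up to $j$. We show that these sets shrink geometrically.

Fix a level $j$. For $x\in Z_j$, choose such an unserved node $z_x$ within $b$ of $x$. Write $\varphi=\mathrm{dist}(s,\cdot)$. As $P$ is a shortest path,

$$|\varphi(x)-\varphi(y)|\le\mathrm{dist}(x,y)\le|\varphi(x)-\varphi(y)|+4b\qquad\text{for }x,y\in Z_j.\tag{3}$$

At the end of level $j$, no token within $2D$ of some $x\in Z_j$ is covered. Indeed, if a probe of level $i\le j$ covered such a token, then $z_x$ would lie within $b+2D+4D_i\le8D_i$ of its path.

**Lemma 7** *Let $Y$ be the set of tokens in $Z_j$ that are not promising at the end of level $j$.*

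*(a) For any interval of length $D$, fewer than $\eta t$ tokens of $Y$ have their $\varphi$-value in it.*

*(b) Each token belongs to $A(p)$ for at most $3t$ tokens $p\in Y$.*

*(c) For each $p\in Y$, at least $\eta t$ tokens of $A(p)$ lie outside $Y$.*

**Proof:** (a) A probe from $y\in Y$ always covers the tokens of $A(y)$ within $2D$ of $y$. These are uncovered, so there are fewer than $\eta t$ of them. In particular, $\rho(y)>2D$. By (2), fewer than $\eta t$ tokens lie within $2D-1$ of $y$. By (3), this ball contains all tokens of $Y$ whose $\varphi$-value differs from $\varphi(y)$ by at most $D$.

(b) Fix a token $x$, and consider the $p\in Y$ with $x\in A(p)$. By (a), fewer than $t$ of them have $|\varphi(p)-\varphi(x)|\le D/2$. Among those with $\varphi(p)<\varphi(x)-D/2$, let $p^*$ minimize $\varphi$. Since $\rho(p^*)\ge\varphi(x)-\varphi(p^*)$, each of them satisfies
$$\mathrm{dist}(p^*,p)\le\varphi(p)-\varphi(p^*)+4b<\rho(p^*)-D/2+4b<\rho(p^*)-1 .$$
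So they all lie in $A(p^*)$, and there are at most $t$ of them. The case $\varphi(p)>\varphi(x)+D/2$ is symmetric.

(c) Suppose that more than $(1-\eta)t$ tokens of $A(p)$ lie in $Y$. We show that $p$ is promising, which is a contradiction.

At least half of these tokens satisfy $\varphi\ge\varphi(p)$, or at least half satisfy $\varphi\le\varphi(p)$. Let $X$ be such a half, and let $X_i$ be its part in band $i$. By (3), the $\varphi$-values of $X_i$ lie in an interval of length $D+4b$. Hence $|X_i|\le2\eta t$ by (a). Let $k$ be the last band that meets $X$. Discarding the bands $0$, $k-1$ and $k$, we get

$$\sum_{i=1}^{k-2}|X_i|\ge\frac{(1-\eta)t}2-6\eta t\ge0.43\,t.\tag{4}$$

Let $W$ be the walk that takes a shortest path from $p$ to $z_p$ and then follows $P$ towards the side of $X$. For $x\in X_i$ with $i\ge1$, we have $|\varphi(x)-\varphi(p)|\ge D-4b>2b$, so $z_x$ lies on $W$. If $\ell(u)$ is the weight of $W$ up to a node $u$, then
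$$f(u)\le\ell(u)\le f(u)+2b .$$
Since $X_k\ne\emptyset$, the walk reaches a first node $v$ with $f(v)\ge(k-1)D$. This node lies in band $k-1$. As $\rho(p)\ge kD$, (2) shows that $W$ stays in $G_p$ up to $v$. The edges of this part of $W$ that lie inside any one band weigh at most $D+2b$ in total.

For $1\le i\le k-2$, let $W_i$ be the part of $W$ with $iD-b\le\ell\le(i+1)D+3b$. It has weight at most $D+4b$. It contains all nodes of $W$ in band $i$, and $z_x$ for every $x\in X_i$. By (2), both $W_i$ and the shortest paths from these $x$ to $z_x$ lie in $G_p$.

Call band $i\in\{1,\dots,k-2\}$ *lucky* if $x_i\in X_i$. In that case all of $W_i$ and $X_i$ lies within $D+6b\le2D$ of $x_i$ in $G_p$. So $w_i\ge|X_i|$, and step 3 leaves the edges of $W$ in band $i$ unchanged. Any other band $i\le k-2$ raises the weight of $W$ up to $v$ by at most $(D+2b)w_i/t$, and it contributes $(D-2)w_i/t$ to the first term of the score. Using $\ell(v)\le f(v)+2b$ and $\sum_iw_i\le t$, we obtain
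$$\mathrm{score}(v)\ge\frac{D-2}t\sum_{i\text{ lucky}}|X_i|-(4b+2).$$

Let $\mu_i$ be the number of tokens of $A(p)$ in band $i$, so that $\sum_i\mu_i=t$. By the Cauchy–Schwarz inequality and (4),
$$\mathbf E\Bigl[\sum_{i\text{ lucky}}|X_i|\Bigr]=\sum_{i=1}^{k-2}\frac{|X_i|^2}{\mu_i}\ge\frac{(0.43\,t)^2}t\ge0.18\,t .$$
Moreover, $(4b+2)/(D-2)\le0.05$. By Lemma 5, the probe covers at least $0.13\,t$ tokens in expectation. Fewer than $\eta t$ of them lie outside $Y$, and the tokens of $Y$ are uncovered. Hence $p$ is promising. $\square$

**Lemma 8** *For every shortest path $P$ starting at $s$, we have $|Z_J|=O(M/q)$.*

**Proof:** For $j\ge2$ we have $b_j+2qt_j\le b_{j-1}$. Hence, for every $j\ge1$, the set $Z_{j-1}$ contains $Z_j$, every set $A(p)$ with $p\in Z_j$, and every region of level $j$ that meets $Z_j$.

Count the pairs $(p,x)$ with $p\in Y$ and $x\in A(p)\setminus Y$. Lemma 7 gives $\eta t|Y|\le3t(|Z_{j-1}|-|Y|)$, and therefore $|Y|\le(1-\eta/4)|Z_{j-1}|$. By Lemma 6, at most $(\eta/8)|Z_{j-1}|+O(M/q)$ tokens of $Z_j$ are promising. Thus
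$$|Z_j|\le(1-\eta/8)\,|Z_{j-1}|+O(M/q).$$
The claim follows from the choice of $J$. $\square$

### 4.3 Reading off the Estimates.

**Lemma 9** *For a connected undirected graph with random weights, one can compute in $O(m)$ work and $\tilde O(m^{0.95})$ time values $a(v)$ such that, with probability $1-O(1/m)$, all nodes satisfy $\mathrm{dist}(v)\le a(v)\le\mathrm{dist}(v)+O(m/q)$.*

**Proof:** Run **COVER**. Then offer the initial label $8D_1-8D_j$ to each node on the path of a level-$j$ probe. Apply Lemma 3 with $F=\emptyset$, $\Lambda=8D_1$ and $\delta=m^{-0.05}$. The expected number of short arcs is $O(m^{0.95})$, and so is $\Lambda/\delta$. Exactly the served nodes get a label. Each served node $v$ learns a probe, of some level $j$, and a node $r(v)$ on its path with $\mathrm{dist}(v,r(v))\le8D_j$. For an unserved node, put $r(v)=v$.

Let $B=t_{J+1}$. Cut the token sequence into *cells* of length between $B$ and $2B$. Each node belongs to the cell of its first token, and each cell is represented by one of its tokens. Let $\alpha(v)$ be the cell of $r(v)$. Then $\varrho(v):=\mathrm{dist}(v,r(v))+2B$ bounds the distance from $v$ to the representative of $\alpha(v)$.

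We build a graph $H$ on the cells with two kinds of edges:

- Each edge $\{u,v\}$ of $G$ gives an edge $\{\alpha(u),\alpha(v)\}$ of length $\varrho(u)+c(u,v)+\varrho(v)$.
- Each probe path $Q$ gives an edge between any two cells that it visits. Its length is $4B$ plus the weight of $Q$ between its first nodes in these two cells.

There are $O(m^{0.2})$ cells and, by Lemma 6, $O(m^{0.2})$ probes. So the second kind has $O(m^{0.6})$ edges. After keeping only the lightest edge between any two cells, we run Dijkstra's algorithm on $H$ and set
$$a(v)=\varrho(s)+\mathrm{dist}_H(\alpha(s),\alpha(v))+\varrho(v).$$
No edge of $H$ is shorter than the distance between the two representatives. Hence $a(v)\ge\mathrm{dist}(v)$.

For the upper bound, let $P$ be a shortest path from $s$ to $v$. Group its served nodes by the probe they have learned, and its unserved nodes by their cell. Starting at $s$, repeatedly jump from the current node $u$ to the last node $u'$ of $P$ in the same group, and then take the next edge of $P$. Each group is visited at most once. The edges between jumps correspond to edges of the first kind, and we charge the terms $\varrho(u)+\varrho(u')$ to the jump.

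For the group of a level-$j$ probe, either $\alpha(u)=\alpha(u')$ or $H$ has an edge of the second kind between these cells. By Lemma 5, the jump costs at most $\mathrm{dist}(u,u')+O(D_j)$. By Lemma 6, these errors sum to $O(M/q)$ over all probes.

For the group of a cell, $\alpha(u)=\alpha(u')$ and the jump costs $4B$. Such a cell lies entirely in $Z_J$, because $2B\le b_J$. These jumps therefore cost at most $4|Z_J|$ in total, which is $O(M/q)$ by Lemma 8. $\square$

### 4.4 Denser Graphs.

So far our time bounds are in terms of $m$. If $m$ is much larger than $n$, a sampling argument in the spirit of [18] discards most edges. We use two published results.

- For any unweighted undirected graph and $\gamma\le1/2$, one can partition the nodes into clusters of strong diameter $O(\gamma^{-1}\log n)$ so that at most a $\gamma$ fraction of the edges join different clusters. This takes linear work and $O(\gamma^{-1}\log^2n)$ time in expectation [25].
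- For some constant $a\ge1$, a shortest-path tree for polynomially bounded nonnegative integer weights can be found, with high probability, in $O((n+m)\log^an)$ work and $n^{1/2+o(1)}$ time [26, Theorem 1.1].

**Lemma 10** *On undirected graphs with random weights and $m\ge n\log^{3a+2}n$, SSSP can be solved exactly in $O(m)$ work and $n^{1/2+o(1)}$ time.*

**Proof:** Let $\gamma=\log^{-a}n$ and $\delta=\log^{-2a-1}n$. Apply [25] to the subgraph $G_\delta$ of edges with weight at most $\delta$, and let $d=O(\log^{a+1}n)$ be the diameter bound. An edge inside a cluster with weight above $\delta d$ lies on no shortest path, so we delete it. By Chernoff bounds, except with probability $O(n^{-3})$, the graph $G_\delta$ has at most $2\delta m$ edges and only $O(\delta dm)=O(\gamma m)$ edges remain inside clusters.

Consider a fixed partition crossed by $y\ge16\,n\ln n/\delta$ edges of $G$. The probability that fewer than $\delta y/2$ of them belong to $G_\delta$ is at most $e^{-\delta y/8}\le n^{-2n}$. There are at most $n^n$ partitions, and ours is crossed by at most $2\gamma\delta m$ edges of $G_\delta$. So, except with probability $O(n^{-3})$, it is crossed by at most $\max\{16\,n\ln n/\delta,\ 4\gamma m\}=O(\gamma m)$ edges of $G$.

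Round the remaining weights up to multiples of $n^{-7}$ and run [26]. This takes $O(m)$ work, and a constant number of repetitions reduces its failure probability to $O(n^{-3})$. Each path of the resulting tree exceeds the true distance by less than $n^{-6}$.

If such a path is not shortest, one of its arcs has reduced weight in $(0,n^{-6})$ under the potential $\mathrm{dist}(\cdot)$. Apply Lemma 1 with $F$ a shortest-path tree and $\pi_e$ the distances in $G-e$. It shows that such an arc exists with probability $O(n^{-4})$. Finally, we evaluate the tree with the true weights, test all edges of $G$, and run Dijkstra's algorithm if the test fails. $\square$

We can now state the main result.

**Theorem 3** *On every undirected graph with independent edge weights uniform in $[0,1]$, SSSP can be solved exactly on a CRCW PRAM with $O(n+m)$ expected work in $n/2^{\Omega(\sqrt{\log n})}$ expected time. There is a constant $C$ such that the expected time is $n^{1/2+o(1)}$ whenever $m\ge n\log^Cn$.*

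**Proof:** Put $C=3a+2$. For $m\ge n\log^Cn$, use Lemma 10. Otherwise, restrict $G$ to the component of $s$, and let $m$ now count the edges of that component. Apply Lemma 9 to freshly drawn weights. The resulting estimates are independent of the input weights. By (1), they are within $\beta=O(m/q)$ of the input distances with probability $1-O(1/m)$.

Theorem 1 then gives the exact distances in $\tilde O(m/q^{1/5})$ time. Since $q=2^{\Omega(\sqrt{\log m})}$ exceeds every fixed power of $\log m$, the total work is linear. As $m<n\log^Cn$, the time is $n/2^{\Omega(\sqrt{\log n})}$. $\square$

## 5 Conclusions

On undirected graphs with random weights, optimal work and sublinear time can be achieved together, whatever the diameter. Two limitations remain.

First, the speed-up on the sparsest graphs is superpolylogarithmic but not polynomial, and the constants are far from practical. Each level of **COVER** shrinks $Z_j$ by a constant factor and the scale by a power of $q$, which forces $\log^2q=O(\log m)$. By Theorem 1, linear-work estimates of additive error $m^{1-\varepsilon}$, computed in polynomially sublinear time, would give a polynomial speed-up.

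Second, we have not settled the question of [23] for directed graphs, since Theorem 2 needs one solved draw. Theorem 1 reduces the sparse directed case to finding additive estimates in linear work. Any full solution would also solve directed reachability in linear work and sublinear time.
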